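# On the Decoupling of Routing and Recourse Costs in Random Euclidean Vehicle Routing with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the vehicle routing problem with stochastic demands under the classical recourse policy. The $n$ customers are drawn independently and uniformly from the unit square, and costs are Euclidean. Demands are independent of the locations and have a bounded coefficient of variation. Let $K$ be the number of vehicles plus the expected total demand measured in vehicle loads. Known constructions exceed the length of an optimal traveling salesman tour by an amount of order $K$. We determine the optimal cost up to an expected error $o(K)$ in two settings, whenever $K\to\infty$ and $K=o(\sqrt n)$. For independent and identically distributed demands, the expected excess over the tour is $o(K)$, and it is $O(\sqrt{K\log K})$ if $K\le n^{1/20}$. For exchangeable demands whose failure positions are unimodal, the optimum equals the tour length plus the smallest recourse cost of any solution, up to $o(K)$. One solution therefore nearly minimizes both costs. Both conclusions can fail when $K/\sqrt n\to\infty$. The proofs show that a nearly optimal tour can follow an arbitrary coarse partial route.

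**Keywords:** Stochastic vehicle routing, partial routes, lower bounds on recourse, probabilistic analysis, traveling salesman problem.

## 1. Introduction

In the vehicle routing problem, a fleet of capacitated vehicles based at a depot must serve a set of customers at least cost. In the version with stochastic demands (VRPSD), the routes are fixed before the demands are observed, so a vehicle may fill up along the way. Under the classical recourse policy, each such *failure* triggers a round trip to the depot. A solution $x$ has a planned length $c(x)$ and an expected recourse cost $\mathcal Q(x)$, and their sum is to be minimized.

The two terms appear to conflict. Short routes serve neighboring customers together, whereas cheap recourse requires each vehicle to be near the depot when it is likely to fail. Exact algorithms are built around this conflict. The integer L-shaped algorithm of Laporte et al. [9] starts from a constant lower bound $L$ on $\mathcal Q$, and then adds lower bounding functionals that tie the recourse cost to the routes. These functionals rest on the partial routes of Hjorring and Holt [5]. Jabali et al. [7], whose work is our starting point, introduced general partial routes, in which chains alternate with unordered sets of customers, and tested them on random planar instances. Later inequalities are due to Hoogendoorn and Spliet [6], Parada et al. [12], Legault et al. [10], and Ota and Fukasawa [11]. Behind this work lies a basic question: how much length must be sacrificed to make the recourse cheap?

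Existing probabilistic analyses do not answer it. Let $\tau$ be the length of an optimal tour through $n$ uniform points of the unit square, which is of order $\sqrt n$ (Beardwood et al. [1]). Let $K$ be the number of vehicles plus the expected total demand in vehicle loads. The bounds of Haimovich and Rinnooy Kan [4] for known demands, and of Bertsimas [2] for stochastic ones, place the optimal cost between $\tau$ and $\tau$ plus a radial term of order $K$. Such a term also appears in continuous approximations (Daganzo [3]). When $K=o(\sqrt n)$, these bounds identify the leading term $\tau$, but the entire recourse cost is hidden in the error. The finer results of Rhee [13] and the asymptotics of Legault et al. [10] concern a fixed capacity, for which $K$ is of order $n$. Worst-case guarantees, such as those of Zhao and Xiao [16], are multiplicative. To our knowledge, no estimate with error $o(K)$ was available for $K=o(\sqrt n)$, even for deterministic unit demands.

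This paper makes three contributions. All concern uniform Euclidean instances. The last two assume that demands are independent of the locations and have a bounded coefficient of variation, and that $K\to\infty$ with $K=o(\sqrt n)$.

1. Divide the square into $N\le n^{1/20}$ equal square cells. With high probability, each of the $N!$ orders of the cells can be followed by a tour that serves all but a fraction $O(N^{-1/2})$ of the customers in that order. The extra length is bounded by one random variable of mean $O(\sqrt{N\log N})$ (Corollary 5.2). Serving every customer in the prescribed order can cost $\Omega(N)$.
2. For independent and identically distributed demands, the optimal cost is $\tau+o(K)$ in mean, so the radial term disappears. The error is $O(\sqrt{K\log K})$ when $K\le n^{1/20}$ (Theorem 6.1).
3. For exchangeable, possibly correlated, demands with unimodal failure positions, the optimal cost is $\tau+\min_x\mathcal Q(x)+o(K)$ in mean (Theorem 6.2). The middle term can be of order $K$. At that scale there is no trade-off between length and recourse.

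The main tool is a strip that can be traveled many times at little more than the cost of serving its customers. The results are existence statements, and they say nothing new when $K$ is bounded.

Section 2 presents the model, and Section 3 defines positional partial routes. The strips are constructed in Section 4 and assembled into tours in Section 5. The results on the VRPSD are proved in Section 6, and conclusions follow in Section 7.

## 2. Model and probabilistic framework

We define the model in Section 2.1 and record elementary bounds in Section 2.2.

### 2.1 The VRPSD model

The depot is an arbitrary deterministic point of $[0,1]^2$. The customers $v_1,\dots,v_n$ are independent and uniform in this square, and $r(v)$ is the distance from $v$ to the depot. For a finite set $Y$, let $\tau(Y)$ be the length of a shortest closed tour through $Y$. For a region $R$, let $\tau(R)$ refer to the customers in $R$. We write $\tau$ when all customers are included.

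A feasible solution partitions the customers into $m$ nonempty directed routes of at most $q$ customers each, where $m\le n\le mq$. Vehicles have capacity $D$. The demands $\xi_1,\dots,\xi_n$ are nonnegative, exchangeable and independent of the locations, and
$$\mathbb E\xi_i=\mu>0,\qquad \mathbb E\xi_i^2\le\gamma\mu^2 .$$
The constant $\gamma$ is fixed, and all other data may depend on $n$. Taking $q=\lfloor D/\mu\rfloor$ gives the expected capacity constraint of [7, 9], and taking $q=n$ removes it.

Let $S_j=\xi_1+\dots+\xi_j$. The $l$th failure of a route occurs at its $j$th customer with probability
$$f_l(j)=\mathbb P(S_{j-1}\le lD<S_j).$$
A route $(v_{i_1},\dots,v_{i_t})$ therefore contributes
$$2\sum_{j=1}^t\sum_{l\ge1}f_l(j)\,r(v_{i_j}) \tag{1}$$
to $\mathcal Q(x)$. Define
$$z=\min_x\{c(x)+\mathcal Q(x)\},\qquad L^*=\min_x\mathcal Q(x),\qquad k=\frac{n\mu}{D},\qquad K=m+k .$$
Thus $L^*$ is the best possible value of the constant bound $L$. The quantities $z$, $L^*$ and $\tau$ are functions of the locations.

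### 2.2 Elementary bounds

A route with $t$ customers fails at most $S_t/D$ times, so a solution has at most $k$ failures in expectation. Its routes together form a closed walk through all customers. Conversely, an optimal tour can be cut into $m$ feasible routes. Since all distances are at most $\sqrt2$,
$$\tau+L^*\le z\le\tau+3K. \tag{2}$$

A trip from the depot back to the depot collects at most $D$ units, and its length is at least twice the distance to its farthest customer. This gives the usual radial bound [2, 4],
$$z\ge\frac{2\mu}{D}\sum_{i=1}^n r(v_i). \tag{3}$$

Constants in $O(\cdot)$ are absolute in Sections 3 to 5, and may depend on $\gamma$ in Section 6. We ignore the null event that a customer lies on one of the finitely many deterministic lines used below.

## 3. Positional partial routes

A general partial route in the sense of [7] prescribes the order in which given sets of customers are served. By (1), the recourse cost depends only on where the vehicle is at each position of its route. We therefore prescribe regions for intervals of positions, and leave some positions free.

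Let $1/h\ge2$ be an integer, and divide the square into $h^{-2}$ *cells* of side $h$. The positions of a tour are numbered cyclically from $1$ to $n$.

**Definition 3.1.** *A* positional partial route *consists of $N\ge1$ disjoint nonempty cyclic intervals of positions, called* windows, *each assigned to a cell. The $N$ intervals between consecutive windows are its* gaps. *It is* $(g,\delta)$-admissible *if every gap has at least $g$ positions, and the windows assigned to any one cell have at most $(1-\delta)h^2n$ positions in total. A tour is* compatible *with it if the customer at every position of every window lies in the assigned cell.*

The free positions are essential, as the next observation shows.

**Proposition 3.2.** *Suppose that all $N=h^{-2}$ cells contain customers, and that a tour serves the cells completely, one after another. Let $\Pi$ be the length of the closed polygon through the cell centers in this order. Then the tour has length at least $\tau+\Pi-O(\sqrt N)$.*

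*Proof.* The edges between cells have total length at least $\Pi-O(Nh)$. The other edges form one path in each cell. These paths can be joined into a tour, in serpentine order, at cost $O(Nh)$. Their total length is thus at least $\tau-O(Nh)$. □

For an order that alternates between distant cells, $\Pi$ is of order $N$. With free positions, most of this travel can be done along edges that are needed anyway to serve customers.

## 4. Multi-lane links

We introduce links and two auxiliary results in Section 4.1. In Section 4.2 we prove that some link carries many lanes at a small expected cost.

### 4.1 Definition and auxiliary results

**Definition 4.1.** *A* link *$(R,a,b)$ is a rectangle $R$ in the unit square, together with two points $a,b$ on opposite sides of $R$, called its* ports. *For an even integer $\lambda\ge2$, let $F_\lambda$ be the least total length of $\lambda$ paths from $a$ to $b$, called* lanes, *that together visit all customers in $R$. The* excess *of the link is $\Psi=F_\lambda-\tau(R)$.*

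Since $\lambda$ is even, the lanes form a closed walk, so $\Psi\ge0$. By shortcutting, we may assume that each customer of $R$ belongs to exactly one lane. Congruent links inside the square have identically distributed excesses.

Call a geometric multigraph *Eulerian* if it is connected and all its degrees are even. We use the following observation twice.

> **(E)** If an Eulerian multigraph contains the customers of $R$ and $\lambda$ edge-disjoint paths from $a$ to $b$, then its length is at least $F_\lambda$.

Indeed, removing these paths leaves all degrees even. Every remaining component meets one of the paths and can be spliced into it as a closed walk.

The first lemma is the patching argument of Karp [8]. We write $|\partial R|$ for the perimeter of $R$.

**Lemma 4.2.** *Let $R$ be a rectangle, and let $Y$ be a finite set with no point on the lines supporting its sides. Let $T$ be an optimal tour of $Y$.*

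*(a) If $T$ meets $\partial R$, then the part of $T$ inside $R$ can be completed to an Eulerian multigraph containing $\partial R$ by adding length at most $2|\partial R|$. The same holds for the part outside $R$.*

*(b) We have $\tau(Y\cap R)+\tau(Y\setminus R)\le\tau(Y)+4|\partial R|$.*

*(c) If $T$ meets $\partial R$, then its length inside $R$ is at most $\tau(Y\cap R)+3|\partial R|$.*

*Proof.* In (a), every component of the part considered meets $\partial R$. Its vertices of odd degree lie on $\partial R$ and are even in number. Add $\partial R$ once, and add a second copy of every other stretch between consecutive odd vertices.

Statement (b) follows from (a) by shortcutting. It is trivial if $T$ avoids $\partial R$.

For (c), complete the outside part as in (a). Attach an optimal tour of $Y\cap R$ to $\partial R$ by a doubled segment, of total length at most $|\partial R|$. The result is Eulerian and contains $Y$, so it is no shorter than $T$. □

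The second lemma adapts a standard proof of concentration for the traveling salesman problem (Talagrand [15], Steele [14]).

**Lemma 4.3.** *Let a link have diameter $d$. If $\mathbb P(\Psi\le u)\ge\eta>0$, then*
$$\mathbb E\Psi\le u+O\big(d\sqrt{\log(2/\eta)}\big),$$
*where the constant does not depend on $\lambda$.*

*Proof.* We use two known facts. First, any finite planar set of diameter at most $d$ has a cyclic order in which the squared distances between consecutive points sum to $O(d^2)$ [14]. Second, Talagrand's inequality [15] states that, for a vector $v$ with independent coordinates and a measurable set $A$,
$$\mathbb P(v\in A)\;\mathbb P\Big(\sup_{\|\alpha\|_2\le1}\ \inf_{v'\in A}\sum_{i:\,v_i\ne v_i'}\alpha_i>t\Big)\le e^{-t^2/4}.$$

Let $G$ be either $F_\lambda$ or $\tau(R)$, viewed as a function of $v=(v_1,\dots,v_n)$. Order the customers of $R$ as in the first fact. Let $\alpha_i(v)$ be the distance from $v_i$ to its predecessor, or zero if $v_i\notin R$. We claim that
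$$G(v)\le G(v')+2d+2\sum_{i:\,v_i\ne v_i'}\alpha_i(v).$$
Start from an optimal solution for $v'$ and shortcut the changed customers. Each maximal run of changed customers of $v$ can then be served by a round trip from the unchanged customer preceding it. If no customer of $R$ is unchanged, attach the whole cycle at an additional cost of at most $2d$. This proves the claim.

Since $\|\alpha(v)\|_2=O(d)$, Talagrand's inequality gives an absolute constant $C$ such that
$$\mathbb P(G\le y)\,\mathbb P\big(G>y+Cd(1+t)\big)\le e^{-t^2/4}$$
for all $y$ and all $t\ge0$. Hence $F_\lambda$ and $\tau(R)$ have Gaussian tails on the scale $d$ around their medians, and therefore around their means. So does their difference $\Psi$, and the lemma follows. □

### 4.2 Existence of cheap links

Straight lanes would have an excess of about $\lambda|a-b|$. We now replace the factor $\lambda$ by $\sqrt{\log\lambda}$.

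The proof needs no knowledge of the shape of optimal tours. If a tour has many pieces of large diameter, some of them run side by side and already form lanes. If it has few, then a few short edges suffice to chain its pieces into lanes.

**Proposition 4.4.** *Let $\lambda\ge2$ be even, and suppose that $w=5\lambda^7/\sqrt n\le1$. There is a link of diameter at most $w$, depending only on $n$ and $\lambda$, such that*
$$\mathbb E\Psi+4|\partial R|=O\big(|a-b|\sqrt{\log\lambda}\big). \tag{4}$$

*Proof.* In this proof we multiply all lengths by $\sqrt n$, so that the customers have density one. Set
$$s=\lambda^5,\qquad H=4\lambda s,\qquad W=\lambda H=4\lambda^7 .$$
The rectangle $B=[0,W]\times[0,H]$ has diameter at most $5\lambda^7$ and fits in the square. Let $T$ be an optimal tour of the customers in $B$.

Traverse $T$ as a curve, and end the current *arc* as soon as its horizontal or vertical extent reaches $2s$. This produces $\nu$ complete arcs and at most one incomplete arc. Cuts may fall inside edges. We distinguish between two cases.

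**1) Suppose that $\mathbb P(\nu>288\lambda^6)\ge1/\lambda$.**

Divide $B$ into a grid of squares of side $s$. Consider the rectangles made of three consecutive squares of a row or of a column. There are at most $32\lambda^3$ of them.

Every complete arc has a subarc that stays in one such rectangle and joins its two long sides. For example, an arc of horizontal extent $2s$ crosses a full column of the grid, and it is contained in three consecutive rows.

Divide each long side into $3\lambda$ segments of length $s/\lambda$. A *type* is a rectangle together with one segment on each of its long sides. There are at most $288\lambda^5$ types. Each type defines a link whose ports are the midpoints of its two segments.

If $\nu>288\lambda^6$, then $\lambda$ distinct arcs have crossing subarcs of the same type. Let $(R,a,b)$ be the link of this type, so that $|\partial R|=8s$. Complete the part of $T$ inside $R$ as in Lemma 4.2(a). Join both ends of each of the $\lambda$ subarcs to the corresponding ports by doubled segments, of total length at most $2s$. The resulting multigraph satisfies (E). By Lemma 4.2(c),
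$$\Psi\le3|\partial R|+2|\partial R|+2s=42s .$$

It follows that some fixed type has $\mathbb P(\Psi\le42s)\ge1/(288\lambda^6)$. For its link, Lemma 4.3 yields $\mathbb E\Psi=O(s\sqrt{\log\lambda})$. Since $|a-b|\ge s$, this proves (4).

**2) Suppose that $\mathbb P(\nu>288\lambda^6)<1/\lambda$.**

Take $R=B$, with ports at the midpoints of its vertical sides. Then $|a-b|=W$ and $|\partial R|\le3W$. Straight lanes, with $T$ spliced into one of them, show that $\Psi=O(\lambda W)$ always holds.

Divide $B$ into squares of side $\lambda/2$. The probability that one of them contains no customer is at most $64\lambda^{11}e^{-\lambda^2/4}=O(1/\lambda)$. Hence, outside an event of probability $O(1/\lambda)$, we have $\nu\le288\lambda^6$ and every point of $B$ is within distance $\lambda$ of a customer of $B$. The exceptional event contributes $O(W)$ to $\mathbb E\Psi$. Assume from now on that it does not occur.

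Consider the $\lambda$ horizontal lines at heights $2s,6s,\dots,H-2s$. Along each line, take points spaced $\lambda$ apart from the left side of $B$ to the right side. Choose a customer of $B$ within distance $\lambda$ of each point. Consecutive chosen customers are at most $3\lambda$ apart.

For a given line, call two arcs adjacent if they contain consecutive chosen customers. There is then a chain of distinct adjacent arcs from the arc of the first chosen customer to the arc of the last one. It yields a path between these two customers, made of subarcs of $T$ and of connectors of length at most $3\lambda$, with at most one connector per arc. Extend this path to $a$ and $b$ by two more connectors, each of length at most $H+\lambda$.

Customers chosen for different lines differ in height by at least $4s-2\lambda>2s$. Different lines therefore use different arcs, and the $\lambda$ paths are edge-disjoint. Adding two copies of every connector to $T$ gives a multigraph satisfying (E). Thus
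$$\Psi\le6\lambda(\nu+1)+4\lambda(H+\lambda)=O(\lambda^7)=O(W).$$
We conclude that $\mathbb E\Psi=O(W)$, which proves (4). □

The link of the first case may point in any direction. This causes no difficulty, because (4) also holds for every rotated copy inside the square.

## 5. Construction of compatible tours

We arrange links into ring roads that pass through every cell. The tour makes many laps of these rings, using a new lane each time, and leaves them to serve the windows.

**Theorem 5.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge1$ and $1/h\ge2$ be integers, let $\lambda\ge2$ be even, and let $0<\delta<1$. Suppose that*
$$\delta h\ge n^{-1/4}\qquad\text{and}\qquad C_0\lambda^7(N+\lambda)\le\delta h\sqrt n, \tag{5}$$
*and put $g=C_0\lambda^7\sqrt n/h$. Then there are an event $\mathcal E$ of probability at least $1-2\sqrt n\,e^{-\sqrt n/12}$ and a random variable $\Delta\ge0$ with*
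$$\mathbb E\Delta=O\Big(\Big(\frac N\lambda+1\Big)\frac{\sqrt{\log\lambda}}{h}+Nh\Big), \tag{6}$$
*such that, on $\mathcal E$, every $(g,\delta)$-admissible positional partial route with $N$ windows has a compatible tour of length at most $\tau+\Delta$.*

*Proof.* Let $w=5\lambda^7/\sqrt n$ and $M=\lceil2N/\lambda\rceil\le N$. By (5),
$$(M+\lambda)w\le5\delta h/C_0. \tag{7}$$
We take $C_0$ large. Only the last of the following steps depends on the partial route.

**Step 1 (rings).** Form a comb by joining the cell centers along each row, and also along the leftmost column. For $i=1,\dots,M$, let ring $i$ be the boundary of the set of points within $\ell_\infty$-distance $ih/(4M)$ of the comb.

Each ring is a simple rectilinear polygon with $O(1/h)$ sides and length $O(1/h)$. It meets every cell, and stays at distance at least $h/4$ from the boundary of the square. Only $O(1)$ of its sides come within distance $h$ of a given cell. Two sides without a common corner, on the same ring or on different rings, are at least $h/(4M)$ apart.

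**Step 2 (links).** Along each side, place as many copies of the link of Proposition 4.4 as fit end to end, each being a translate of the previous one. Their ports lie on the side, at distance at least $2w$ from its corners. At most $5w$ of each side remains uncovered.

Each rectangle lies within distance $w$ of its ports, so by (7) it lies in the square. The rectangles have disjoint interiors. On a common side, they occupy disjoint parallel slabs. On adjacent sides, their ports are at least $2\sqrt2\,w$ apart. In all other cases, their ports are at least $h/(4M)>2w$ apart.

Call the customers in these rectangles *transit customers*. The rectangles of one ring have total area $O(w/h)$, and all the rectangles together cover an area $O(Mwh)$ of any one cell. For large $C_0$, these areas are at most $g/(4n)$ and $\delta h^2/2$, respectively.

Let $\mathcal E$ be the event that every ring has at most $g/2$ transit customers and every cell has at least $(1-\delta)h^2n$ other customers. By Chernoff's bounds and (5), its complement has probability at most
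$$Me^{-g/12}+h^{-2}e^{-\delta^2h^2n/8}\le2\sqrt n\,e^{-\sqrt n/12}.$$

**Step 3 (laps).** Take optimal lanes in every link. The $j$th *lap* of a ring starts at its lower left corner, follows the $j$th lane of each link, and follows the ring itself between links. Every lap passes within distance $w\le h$ of every cell.

Make the $\lambda$ laps of ring 1, then those of ring 2, and so on, and return to the start. This closed walk has $M\lambda\ge2N$ laps and serves each transit customer once. Since $\lambda w\le1$, its length is at most
$$\sum_{\text{links}}F_\lambda+O(M/h).$$

**Step 4 (cell tours).** In every cell, take an optimal tour of the customers that are not transit customers. Apply Lemma 4.2(b) to each link in turn, and then to each cell. This shows that the cell tours have total length at most
$$\tau-\sum_{\text{links}}\tau(R)+4\sum_{\text{links}}|\partial R|+16/h .$$

**Step 5 (excursions).** Assume that $\mathcal E$ occurs. Consider an admissible positional partial route, with windows $I_1,\dots,I_N$ in cyclic order. Cut each cell tour into paths: one with $|I_i|$ customers for each window $I_i$ assigned to the cell, and one containing the leftover customers. Serve the path of $I_i$ by an excursion from lap $2i$.

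It remains to give each gap its exact size. The walk between two consecutive excursions meets at most two rings. This includes the part from excursion $N$ to excursion 1, because laps $2N,\dots,M\lambda$ all lie on the last ring. Each gap thus receives at most $g$ transit customers, and has a nonnegative number of positions still to fill. These numbers sum to the number of leftover customers.

List the leftover paths one after another, and cut the list into $N$ consecutive parts of the required sizes. This produces at most $N+h^{-2}$ paths, each within a cell. Serve those intended for the gap before $I_i$ by excursions from lap $2i-1$. After shortcutting, and numbering the positions so that the first window is in place, the tour is compatible.

Each excursion costs the length of its path plus $O(h)$. By Steps 3 and 4, the tour has length at most $\tau+\Delta$, where
$$\Delta=\sum_{\text{links}}\big(\Psi+4|\partial R|\big)+C\,(M/h+Nh)$$
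and $C$ is an absolute constant. The distances between the ports of the links sum to $O(M/h)$, so (6) follows from (4). □

**Corollary 5.2.** *Let $n$ be sufficiently large, and divide the square into $N=h^{-2}$ cells, where $4\le N\le n^{1/20}$. There is a random variable $\Delta$ with $\mathbb E\Delta=O(\sqrt{N\log N})$ for which the following holds with probability $1-o(1)$. For every order of the cells, some tour of length at most $\tau+\Delta$ serves $\lfloor(1-h)n/N\rfloor$ customers of each cell consecutively, and serves these groups in the given order.*

*Proof.* Take $\delta=h$ and $\lambda=2N$. Condition (5) holds because $N^9=o(\sqrt n)$, and it implies $g\le\delta n/(3N)$. Evenly spaced windows of the stated size, one for each cell, are therefore admissible. Apply Theorem 5.1. □

## 6. Optimal cost of the VRPSD

We treat independent demands in Section 6.1 and exchangeable demands in Section 6.2. Section 6.3 gives an example and discusses the range of validity.

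### 6.1 Independent demands

**Theorem 6.1.** *In the model of Section 2.1, suppose that the demands are independent and identically distributed. If $\Lambda=\min\{K,(\sqrt n/K)^{1/9}\}$ is at least $2$, then*
$$\mathbb E(z-\tau)=O\Big(K\sqrt{\frac{\log\Lambda}{\Lambda}}\Big).$$
*In particular, $\mathbb E(z-\tau)=O(\sqrt{K\log K})$ for $2\le K\le n^{1/20}$, and $\mathbb E(z-\tau)=o(K)$ whenever $K\to\infty$ and $K=o(\sqrt n)$.*

*Proof.* By (2), we may assume that $\Lambda$ exceeds a large constant. Let $\lambda$ be the least even integer not below $\Lambda$, and set
$$h=1/\lceil\sqrt\Lambda\rceil,\qquad\delta=1/2,\qquad u=\sqrt{n/h}.$$
Let $g$ be as in Theorem 5.1. We have $\Lambda\le n^{1/20}$, $\sqrt n/K\ge\Lambda^9$ and $\lambda^7h^{-3}=O(\Lambda^{17/2})$. Hence $8Kg\le h^2n$, and (5) holds for every $N\le K$.

Split the positions into $m$ intervals of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. These will be the routes. Within a route of size $t$, define the *targets* to be the last position $t$ and the numbers $lD/\mu\le t$ with $l\ge1$. There are at most $K$ targets altogether.

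Mark all positions within cyclic distance $u$ of a target. Then also mark every unmarked run of fewer than $g$ positions. Since $2u+1\le g$, at most $2Kg\le h^2n/4$ positions are marked. Take the marked runs as windows, and assign them all to a cell containing the depot. This positional partial route is deterministic and admissible, and it has at most $K$ windows.

On $\mathcal E$, cut the compatible tour of Theorem 5.1 into the $m$ routes. Their first and last positions are marked. The depot edges and the failures at marked positions therefore cost $O(Kh)$.

To bound the other failures, consider a route of size $t$ and let $Y=\max_{j\le t}|S_j-j\mu|/\mu$. Doob's inequality gives $\mathbb EY^2\le4\gamma t$. If the $l$th failure occurs at position $j$, then $|j-lD/\mu|\le Y+1$. When $Y\le u/2$, this position is within $u$ of the target $\min\{lD/\mu,t\}$, and so it is marked. The expected number of failures at unmarked positions is thus at most
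$$\frac\mu D\,\mathbb E\big[(t+Y)\mathbf 1_{\{Y>u/2\}}\big]\le\frac{\mu t}{D}\Big(\frac{16\gamma t}{u^2}+\frac{8\gamma}{u}\Big)\le24\gamma h\,\frac{\mu t}{D}.$$

Summing over the routes, we obtain $z\le\tau+\Delta+O(Kh)$ on $\mathcal E$. The result follows from (6), with (2) applied outside $\mathcal E$. □

The routes in this proof depend only on the locations, so the construction also handles randomly generated customer means. Suppose that the pairs (mean, demand) are independent draws from a fixed law with bounded means and finite variance, independent of the locations. Suppose also that $K=o(\sqrt n)$ and that the filling coefficient $k/m$ is a constant below one. By Hoeffding's inequality, the same routes satisfy the expected capacity constraints with probability tending to one. Their expected cost obeys the same bound.

### 6.2 Exchangeable demands

When demands are correlated, the position of a failure can be uncertain over a constant fraction of the route. There are then too few customers near the depot to absorb all failures. We show that the smallest possible recourse cost can still be approached at a negligible increase in length.

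**Theorem 6.2.** *In the model of Section 2.1, suppose that the sequence $f_l(1),\dots,f_l(n)$ is unimodal for every $l$. If $K\to\infty$ and $K=o(\sqrt n)$, then*
$$\mathbb E\,|z-\tau-L^*|=o(K).$$

*Proof.* By (2), we only need an upper bound on $z$. Fix $\varepsilon$ such that $1/\varepsilon\ge4$ is an even integer. Constants in $O(\cdot)$ do not depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. Set
$$h=\varepsilon^6,\qquad\delta=\varepsilon,\qquad\lambda=\varepsilon^{-13},$$
and let $N$ be the least multiple of $h^{-2}$ not below $K/\varepsilon^5$. Then (5) holds, and (6) gives $\mathbb E\Delta=O(\varepsilon K)$.

Take a solution attaining $L^*$, and number its positions by concatenating its routes. At position $j$, let $p_j$ be the expected number of failures, $\kappa_j$ the number of depot edges, and $r_j^*$ the distance to the depot. Then
$$L^*=2\sum_jp_jr_j^*,\qquad\sum_j(2p_j+\kappa_j)\le2K.$$
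Any tour can be cut into feasible routes at the same positions. If its $j$th customer is at distance $r_j$ from the depot, the resulting solution costs at most the length of the tour plus
$$\Gamma=\sum_j(2p_j+\kappa_j)r_j .$$
We construct a positional partial route for which $\Gamma\le L^*+O(\varepsilon K)$.

**1) Windows.** Divide the cycle of positions into $N$ *blocks* of size $\ell$ or $\ell+1$, where $\ell=\lfloor n/N\rfloor$. The first $\lfloor(1-\varepsilon)\ell\rfloor$ positions of each block form a window. Since $\ell/\sqrt n\to\infty$, every gap has between $g$ and $2\varepsilon\ell$ positions. By averaging over the $n$ rotations of this pattern, we may choose one in which the gaps carry at most $4\varepsilon K$ of the weight $2p_j+\kappa_j$. The gaps then contribute $O(\varepsilon K)$ to $\Gamma$.

**2) Simplification of the weights.** For a route of size $t$, let $k_t=t\mu/D$. The expected number of its failures with index $l>k_t/\varepsilon$ is at most
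$$\mathbb E\Big[\frac{S_t}{D}\mathbf 1_{\{S_t/D>k_t/\varepsilon\}}\Big]\le\frac{\varepsilon\,\mathbb ES_t^2}{k_tD^2}\le\gamma\varepsilon k_t .$$
Over all routes, these failures contribute $O(\varepsilon K)$ to $\Gamma$. The rest of $p$ is a sum of at most $K/\varepsilon$ unimodal sequences. Each is supported on one route and has sum at most one.

Let $\theta=K/(\varepsilon^3n)$. Each of these sequences exceeds $\theta$ on an interval of at most $1/\theta$ positions, which we call its *peak*. The peaks have total size at most $\varepsilon^2n$. Call a block *special* if it meets a peak or contains a position with $\kappa_j>0$, and *ordinary* otherwise. The number of special blocks is at most
$$\varepsilon^2n/\ell+2K/\varepsilon+2m\le6\varepsilon^2N .$$

Truncate each sequence at height $\theta$, and let $\tilde p$ be the sum of the truncated sequences. Truncation changes nothing on ordinary blocks. The cyclic total variation of $\tilde p$ is at most $2\theta K/\varepsilon$. Replacing $\tilde p$ by its minimum on each block therefore removes a total weight of at most
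$$(\ell+1)\cdot2\theta K/\varepsilon\le4\varepsilon K .$$
Let $\omega_1\ge\omega_2\ge\cdots$ be these minima for the ordinary blocks. Note that $\ell\sum_i\omega_i\le K$.

**3) Assignment to cells.** For $0\le y\le1$, let $\varrho(y)$ be the least radius of a disc around the depot that covers an area $y$ of the square. An annulus between two such radii contains a disc that is centered in the square and whose diameter is the width of the annulus. Hence
$$\varrho(0)=0,\qquad|\varrho(y)-\varrho(y')|=O\big(\sqrt{|y-y'|}\big). \tag{8}$$

Rank the cells by the distance of their centers from the depot. Rank the special blocks first, followed by the ordinary blocks in the order of the $\omega_i$. Assign the first $Nh^2$ windows to the first cell, the next $Nh^2$ to the second, and so on. The resulting positional partial route is admissible. On $\mathcal E$, take the compatible tour of Theorem 5.1.

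Suppose that the center of the $i$th cell is at distance $d$ from the depot. The disc of radius $d-h$ meets only earlier cells, so $d-h\le\varrho((i-1)h^2)$. The customers in the window of rank $s$ therefore satisfy $r_j\le\varrho((s-1)/N)+2h$. By (8), this is $O(\varepsilon)$ for a special block, and at most $\varrho((i-1)/N)+O(\varepsilon)$ for the $i$th ordinary block. Together with parts 1 and 2, this gives
$$\Gamma\le2\ell\sum_i\omega_i\,\varrho\Big(\frac{i-1}{N}\Big)+O(\varepsilon K). \tag{9}$$

**4) Comparison with $L^*$.** The variables $\varrho^{-1}(r(v_i))$ are independent and uniform on $[0,1]$. By the Glivenko–Cantelli theorem and (8), with probability $1-o(1)$, the $j$th smallest customer distance is at least $\varrho(j/n)-\varepsilon$ for every $j$.

The $i$th ordinary block contains $\ell$ positions with $p_j\ge\omega_i$. By the rearrangement inequality, their weighted sum of distances is least when the largest weights are matched with the nearest customers. Therefore
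$$L^*\ge2\ell\sum_i\omega_i\Big(\varrho\Big(\frac{(i-1)\ell}{n}\Big)-\varepsilon\Big). \tag{10}$$
The arguments of $\varrho$ in (9) and (10) differ by at most $N/n=o(1)$.

We conclude that $z\le\tau+\Delta+L^*+O(\varepsilon K)$ with probability $1-o(1)$. Applying (2) on the remaining event gives $\limsup\mathbb E(z-\tau-L^*)/K=O(\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. □

Unimodality holds, for example, for Poisson demands whose common rate is either constant or gamma distributed. The position of the $l$th failure is then obtained by rounding up a scaled gamma or beta prime variable, and both have unimodal densities.

### 6.3 An example and the range of validity

The term $L^*$ in Theorem 6.2 can be of order $K$. Put the depot at the center, and let all demands equal $Z$, where $1/Z$ is uniform on $[1,2]$. Then $\mu=\ln2$. Take $n=mq$ and $D=q\mu$, so that every route has exactly $q$ customers and $K=2m$.

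Apart from one boundary position, each of the last $(1-\ln2)q$ positions of a route has failure probability $1/(q\ln2)$, and the other positions have none. The recourse cost is least when these positions hold the customers nearest to the depot. For $m\to\infty$ and $m=o(\sqrt n)$, Theorem 6.2 gives
$$\frac{\mathbb E(z-\tau)}{m}\longrightarrow\frac{2}{\ln2}\int_0^{1-\ln2}\sqrt{\frac y\pi}\,dy=\frac{4(1-\ln2)^{3/2}}{3\sqrt\pi\,\ln2}\approx0.184 .$$

The scale $\sqrt n$ cannot be raised in either theorem. With deterministic demands, $n=mq$ and $D=q\mu$, we have $L^*=0$ and $K=2k$. By (3),
$$\mathbb E(z-\tau-L^*)\ge K\,\mathbb E r(v_1)-O(\sqrt n).$$
This is of order $K$ as soon as $K/\sqrt n$ exceeds a sufficiently large constant.

## 7. Conclusions

We have determined the optimal cost of the VRPSD on uniform Euclidean instances up to $o(K)$, for $K\to\infty$ and $K=o(\sqrt n)$, under the demand assumptions of Theorems 6.1 and 6.2. Every optimal solution $x$ satisfies
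$$\big(c(x)-\tau\big)+\big(\mathcal Q(x)-L^*\big)=z-\tau-L^*,$$
and both terms on the left are nonnegative. An optimal solution is therefore almost as short as an optimal tour, and its recourse is almost as cheap as if length were ignored.

This has a consequence for the integer L-shaped algorithm in this regime. Starting from the deterministic routing optimum plus the best constant $L^*$, no family of lower bounding functionals can raise the bound by more than $o(K)$ in mean. The choice of the constant itself can be worth an amount of order $K$, as Section 6.3 shows. Functionals may still be needed to close the remaining gap and prove optimality.

Several questions remain open. We have not proved decoupling for bounded $K$, which includes the two to four vehicles used in [7], and we have not treated obstacles. The construction relies on optimal tours and does not provide an efficient algorithm. Finally, we have no matching lower bound for $\sqrt{K\log K}$, and we have not tried to optimize the exponent $1/20$.
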